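# Exploration Without a Clock: Residual-Based Sampling and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Average Uncertainty (SAU) explores by adding noise to the predictions of a value model. In its sampling version, each arm computes this noise from its own past residuals, without looking at the context, the other arms or the time. We ask how small the regret of any such rule can be in contextual bandits.

Let $\beta=(\sqrt5-1)/2\approx0.618$. With $K\ge3$ arms and a value model of cumulative squared error at most $D$, the optimal worst-case growth of the regret is $D^{1-\beta}(KT)^{\beta}$, up to universal constants. It is attained by SAU with a variance floor and Student noise with $\sqrt5-1$ degrees of freedom. The lower bound makes no assumption on the noise distributions. Two arms are an exception: there, noise with a heavy lower tail achieves regret $O(\sqrt{DT})$. We also show that Gaussian SAU can have linear regret with contexts, and regret $T^{1-o(1)}$ without them. The latter disproves the logarithmic bound stated for it.

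## 1 Introduction

Exploration with a complex value model is difficult because the uncertainty of its predictions is expensive to compute. Zhu and Rigotti [1] proposed to avoid this computation. Their SAU-Sampling algorithm perturbs each prediction with Gaussian noise of variance $\tau_a^2/n_a$, where $n_a$ counts the plays of arm $a$ and $\tau_a^2$ averages its squared residuals. It can be attached to any model, costs about as much as epsilon-greedy, and performs well on deep bandit benchmarks.

The regret theory in [1] concerns bandits without contexts. With contexts, a count becomes ambiguous. An arm may have been played $n$ times because it was the best choice in $n$ rounds out of $2n$. It may also be a poor arm that has been explored $n$ times over a much longer period. The first arm still needs frequent exploration in other contexts, and the second does not. Their residuals can be identical.

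In this paper we determine the price of this ambiguity. We allow each arm to draw its noise from an arbitrary distribution determined by its own squared residuals, and we ask for the best regret in this class.

The answer is governed by the golden ratio, for the following informal reason. Suppose that an arm with count $n$ is explored once every $n^\kappa$ rounds. A reward hidden in a new context then takes $T^{\kappa}$ rounds to find, while a poor arm is played $T^{1/(1+\kappa)}$ times. These costs balance when $\kappa(1+\kappa)=1$.

We prove that a small change to SAU attains this exponent with any accurate value model, improving on the $T^{2/3}$ guarantee of epsilon-greedy. We then prove a lower bound that matches in $T$, $K$ and $D$. The informal argument does not suffice for this, because an arm can also be explored when its competitors draw very low values. With two arms that mechanism does beat the golden ratio. With three or more arms we show that it cannot.

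## 2 Problem Formulation: Contextual Bandits with a Value Model

At step $t$ the environment chooses a context $x_t$, possibly depending on the history. A *value model* uses the history and $x_t$ to output predictions $\hat\mu_{t,a}\in[0,1]$ for $a\in\{1,\dots,K\}$. The learner plays $a_t$ and receives $r_t\in[0,1]$ with conditional mean $\mu_{t,a_t}$, where $\mu_{t,a}=\mu(x_t,a)$. The regret and the model error are

$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_a\mu_{t,a}-\mu_{t,a_t}\Big),\qquad \mathrm{Err}(T)=\mathbb E\sum_{t\le T}(\hat\mu_{t,a_t}-\mu_{t,a_t})^2 .$$

An *instance* consists of an environment and a value model. For $D\ge1$, let $R_D(T)$ be the supremum of $R(T)$ over the instances whose error stays at most $D$ at all times.

This is the regression-oracle setting of [2], in which the model is a black box. For example, if $\mu$ belongs to a known finite class $\mathcal F$, the aggregating algorithm has error $O(\log|\mathcal F|)$ [2].

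Throughout, $\beta=(\sqrt5-1)/2$, so that $\beta(1+\beta)=1$ and $\beta^2=1-\beta$.

## 3 Exploration based on Prediction Residuals

### 3.1 Residual rules

The residual at step $t$ is $e_t=r_t-\hat\mu_{t,a_t}$. A *residual rule* first plays each arm once, in order. It then plays an arm with the largest *index*

$$\tilde\mu_{t,a}=\hat\mu_{t,a}+\xi_a,$$

breaking ties arbitrarily. The noises $\xi_a$ are drawn afresh and independently at each step. The law of $\xi_a$ is any function of $a$ and of the sequence of squared residuals observed on arm $a$. In particular, it may depend on the count $n_a$.

SAU-Sampling is the residual rule with

$$\xi_a\sim\mathcal N(0,\tau_a^2/n_a),\qquad \tau_a^2=S_a^2/n_a,\qquad S_a^2=1+\sum_{t'<t:\,a_{t'}=a}e_{t'}^2 .$$

The other algorithm of [1], SAU-UCB, adds the bonus $\sqrt{\tau_a^2\log t/n_a}$. It uses the time, so it is not a residual rule.

### 3.2 SAU with heavy tails

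We put a floor under the variance and change the shape of the noise.

> **Algorithm 1.** Input: $\lambda>0$ and the law of a random variable $Z$.
>
> 1. Play each arm once, maintaining $n_a$ and $S_a^2$ as above.
> 2. At each later step, set $s_a^2=\lambda(1+\tau_a^2)/n_a$ and draw independent copies $Z_a$ of $Z$.
> 3. Play $a_t=\arg\max_a(\hat\mu_{t,a}+s_aZ_a)$. Update $n_{a_t}$, $S_{a_t}^2$ and the value model.

We call this algorithm *SAU-Student* when $Z$ has Student's distribution with $\alpha$ degrees of freedom. We call it *SAU-Pessimistic* when $Z=2-1/U$ with $U$ uniform on $(0,1)$. Since $\tau_a^2\le2$,

$$\lambda/n_a\le s_a^2\le3\lambda/n_a. \tag{1}$$

### 3.3 Novelty and comparison with related approaches

Without contexts, count-based noise is well understood. Gaussian [3], Gumbel [4] and a family of sub-Weibull perturbations [5] at scale $n_a^{-1/2}$ achieve regret $\sqrt{KT}$ up to logarithmic factors. ReBoot [6] scales its noise by residuals, and shows that inflating their variance restores logarithmic regret in Gaussian bandits. Our floor plays the same role.

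With contexts and a black-box model, SquareCB [2] achieves $O(\sqrt{KDT})$ using the selection rule of [7] and a rate tuned to the horizon. For finite classes this is optimal up to a logarithmic factor in $K$ [8]. Our lower bound separates every residual rule from SquareCB by a power of $T$ when $K\ge3$. We know of no earlier upper or lower bound for this class of rules with a general value model.

Several of our tools come from these works:

- The upper bounds compare regret with squared error step by step, as in [2, 7].
- Playing over-exploration against under-exploration follows the analysis of Boltzmann schedules in [4].
- Hiding a reward in an untried context follows [2, Theorem 4].
- Conditioning on all competing indices being low is an idea from [3].
- Proposition 1 uses a run of zero rewards, as do the counterexamples in [4, 9].

The main new work is a lower bound for arbitrary noise laws, which may be biased, asymmetric and erratic in the count.

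## 4 SAU with Symmetric Noise

### 4.1 Gaussian SAU in multi-armed bandits

**Proposition 1.** *Let arm 1 be Bernoulli$(3/4)$ and let arm 2 always pay $1/2$. Use sample averages as predictions, with any initial values in $[0,1]$. Then both SAU-Sampling and SAU-UCB satisfy $R(T)\ge Te^{-12\sqrt{\log T}}$ for all large $T$.*

*Proof.* See Appendix A.1. ∎

This contradicts the logarithmic bound for SAU-Sampling in [1, Theorem 1]. The proof given there bounds the unconditional probability of a high index, whereas the lemma it invokes requires the expected reciprocal of the conditional probability. Theorem 2 of [1] treats $\tau_a^2$ as a fixed constant, so Proposition 1 does not bear on it.

### 4.2 Independent contexts

With contexts, a variance floor does not repair Gaussian noise. Let $K=2$. Suppose that an arm with $k$ residuals, all zero, receives the noise $\sigma_kZ$, where $Z$ is symmetric and $\sigma_k\ge0$ is nonincreasing. Put

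$$p_k=\Pr(\sigma_kZ\ge1/8),\qquad P_T=\sum_{k\le T}p_k .$$

Let $R^{\rm iid}(T)$ be the worst regret over instances with i.i.d. contexts, deterministic rewards and error at most 1.

**Proposition 2.** *For all $T$, and all $k$ with $p_k>0$,*

$$\text{(a)}\quad R^{\rm iid}\big(2+\lceil4k/p_k\rceil\big)\ge\frac{k}{32},\qquad\quad \text{(b)}\quad R^{\rm iid}(T)\ge\frac{T}{16+512P_T}-\frac14 .$$

*Proof.* See Appendix A.2. ∎

For Gaussian noise with $\sigma_k=O(k^{-1/2})$, the sums $P_T$ are bounded. SAU-Sampling therefore has linear regret, with or without a floor.

More generally, suppose $R^{\rm iid}(T)=O(T^\kappa)$ with $1/2<\kappa<1$. Part (a) gives $p_k=O(k^{1-1/\kappa})$, and hence $P_T=O(T^{2-1/\kappa})$. Part (b) then gives $\kappa\ge1/\kappa-1$, that is, $\kappa\ge\beta$.

## 5 The Optimal Regret of Residual Rules

### 5.1 Upper bound

**Theorem 1.** *Let $1<\alpha<2$. For every instance and every $T$, SAU-Student satisfies*

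$$R(T)\le\min(K,T)+C_\alpha\Big[K\lambda^{\frac{\alpha}{2+\alpha}}T^{\frac{2}{2+\alpha}}+(T/\lambda)^{\alpha/2}\,\mathrm{Err}(T)\Big],$$

*where $C_\alpha$ depends only on $\alpha$. With $\alpha=\sqrt5-1$ and $\lambda=D/K$, there is a universal constant $C$ such that*

$$R_D(T)\le C\,D^{1-\beta}(KT)^\beta\quad\text{for all }T.$$

*Proof.* See Appendix B.1. ∎

The exponent does not require knowledge of $D$. With $\alpha=\sqrt5-1$ and $\lambda=1$, the regret is $O\big((K+\mathrm{Err}(T))T^\beta\big)$ for any value model, including a neural network.

For fixed $\lambda$, Student noise has $p_k\asymp k^{-\alpha/2}$. Proposition 2 therefore shows that both exponents $2/(2+\alpha)$ and $\alpha/2$ occur, and $\sqrt5-1$ is the unique best choice of $\alpha$.

### 5.2 Lower bound

**Theorem 2.** *For every $K\ge3$, every $D\ge1$ and every residual rule,*

$$\limsup_{T\to\infty}\frac{R_D(T)}{D^{1-\beta}(KT)^\beta}\ \ge\ 10^{-3}.$$

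*Proof.* See Appendix C. ∎

The rule may be designed with knowledge of $K$ and $D$. Thus no use of the squared residuals and no choice of noise improves on the worst-case growth rate of SAU-Student by more than a constant factor. For $D=1$, the proof also covers rules that see the signs of the residuals.

### 5.3 Two arms

**Theorem 3.** *For $K=2$, SAU-Pessimistic with $\lambda=D$ satisfies $R_D(T)\le65\sqrt{DT}$ for all $T$.*

*Proof.* See Appendix B.2. ∎

Here exploration happens when the leading arm draws a very low index. The leader is played often, so its count grows with the cost of this exploration and can replace the clock. With three arms, two competitors must draw low indices at once. Most of the proof of Theorem 2 shows that the environment can prevent this for long enough.

## 6 Conclusion and Discussion

Noise computed from an arm's own residuals has optimal regret exponent $1/2$ with two arms and $(\sqrt5-1)/2$ with more. Both rates are attained at the computational cost of SAU, and Gaussian SAU attains neither.

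Our results have three limitations. First, Theorem 2 chooses contexts adaptively. For i.i.d. contexts we have proved the exponent only for the symmetric families of Section 4.2. Second, the bounds are worst-case, so they do not conflict with the benchmark results of [1], and we have not tested the new noise empirically. Third, Theorem 1 converts model error into regret, but does not bound that error for any particular network.

## Appendix A: Symmetric noise

### A.1 Proof of Proposition 1

Let $m=\lceil8\sqrt{\log T}\rceil$. Condition on the first $m$ rewards of arm 1 being zero, an event of probability $4^{-m}$. While $n_1\le m$, the predictions after the initial plays are $0$ and $1/2$. Only the first residual of each arm can be nonzero, so $S_a^2\le2$.

For SAU-UCB, the index of arm 1 at count $m$ is at most $\sqrt{2\log T}/m<1/2$. This arm is not played again up to time $T$.

For SAU-Sampling, the noise at count $j$ has variance at most $2/j^2$. Each of the events $\{\xi\ge1/4\}$ and $\{\xi\le-1/4\}$ therefore has probability at most $q_j=\frac12e^{-j^2/64}$, and $q_m\le1/(2T)$. Once $n_1=m$, arm 2 is played at all remaining steps with probability at least

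$$(1-q_m)^T\prod_{j\ge1}(1-q_j)\ \ge\ \tfrac12\prod_{j\ge1}(1-q_j)=:c>0 .$$

In both cases $R(T)\ge c\,4^{-m}(T-m)/4$. The claim follows because $8\log4<12$. ∎

### A.2 Proof of Proposition 2

**(a)** Use one context, exact predictions, and let arm 1 be better by $1/16$. While $n_2\le k$, arm 2 is played whenever $\xi_2\ge1/8$ and $\xi_1\le0$. This has probability at least $p_k/2$. By Markov's inequality, arm 2 is played $k$ times in the $\lceil4k/p_k\rceil$ steps after the initial plays with probability at least $1/2$.

**(b)** Put $\rho=1/(2+64P_T)$. Two contexts, each of probability $(1-\rho)/2$, have rewards $(3/4,1/2)$ and $(1/2,3/4)$, predicted exactly. A third context has probability $\rho$ and rewards $(3/4,1)$. There the model predicts $(3/4,1/2)$ until arm 2 is first played in it, and is exact afterwards. We call that play the *discovery*. The error is at most $1/4$.

Before the discovery all residuals vanish. At each step $t>2$, each arm is then played with probability at least $1/16$: it suffices that its favorable context appears, its noise is nonnegative, and the other noise is nonpositive. So each arm spends at most 16 such steps, in expectation, at each count.

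A discovery at a step $t>2$ requires the third context, and either $\xi_2\ge1/8$ or $\xi_1\le-1/8$. Its conditional probability is at most $\rho(p_{n_1}+p_{n_2})$. Including step 2, the probability of a discovery by time $T$ is at most $\rho(1+32P_T)=1/2$.

The third context therefore appears, in expectation, at least $\rho T/2$ times up to the discovery or time $T$. All but at most one of these appearances cost $1/4$. ∎

## Appendix B: Upper bounds

Fix a step $t$ with $K<t\le T$. Write $\Pr_t$ and $\mathbb E_t$ for conditioning on the history, the context and the predictions, and drop $t$ from the means and predictions. Let $g$ maximize $\hat\mu_a$ and let $*$ maximize $\mu_a$. Put $\mathcal E_t=\mathbb E_t(\hat\mu_{a_t}-\mu_{a_t})^2$. For $\gamma>0$ and $u\ge0$ we have

$$u\le\frac1\gamma+\frac{\gamma u^2}{1+\gamma u},\qquad \mathbb E_t|\hat\mu_{a_t}-\mu_{a_t}|\le\frac1\gamma+\gamma\mathcal E_t. \tag{2}$$

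### B.1 Proof of Theorem 1

Student's law is symmetric with a positive density. There are $c_1,c_2>0$, depending only on $\alpha$, such that

$$\frac{c_1}{1+z^\alpha}\le\Pr(Z>z)\le c_2z^{-\alpha}\qquad(z>0).$$

Put $\gamma=(T/\lambda)^{\alpha/2}$, so that $s_a^{-\alpha}\le\gamma$ by (1). Let $W_t=\mathbb E_t\min(1,\xi_{a_t}^+)$. Let $m$ be the conditional median of $V=\max_a\tilde\mu_a$, and let $m'=\min(m,1)$. By symmetry, $m\ge\hat\mu_g$. We decompose

$$\mu_*-\mu_{a_t}=(\mu_*-m')+(m'-\hat\mu_g)+(\hat\mu_g-\hat\mu_{a_t})+(\hat\mu_{a_t}-\mu_{a_t}).$$

*First term.* It is nonpositive unless $\mu_*>m$. In that case it is at most $u=\mu_*-\hat\mu_*\in(0,1]$. Arm $*$ is played if $\xi_*>u$ and all other indices are at most $m$. By independence, and since $u^\alpha\le u$,

$$\Pr\nolimits_t(a_t=*)\ge\frac{c_1}{2(1+\gamma u)} .$$

As $\mathcal E_t\ge u^2\Pr_t(a_t=*)$, (2) bounds this term by $1/\gamma+2\gamma\mathcal E_t/c_1$.

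*Second term.* The event $\{V\ge m\}$ has probability $1/2$, and on it $\xi_{a_t}\ge m-\hat\mu_g$. Hence $m'-\hat\mu_g\le2W_t$.

*Third term.* We have $0\le\hat\mu_g-\hat\mu_{a_t}\le\min(1,\xi_{a_t}-\xi_g)\le\min(1,\xi_{a_t}^+)+\min(1,\xi_g^-)$. Since $\xi_g$ is symmetric and $\xi_g\le\xi_{a_t}$, the expectation is at most $2W_t$.

Applying (2) to the fourth term and summing gives

$$R(T)\le\min(K,T)+\frac{2T}{\gamma}+\Big(1+\frac2{c_1}\Big)\gamma\,\mathrm{Err}(T)+4\sum_{K<t\le T}\mathbb EW_t. \tag{3}$$

Let $\nu=\lambda^{\alpha/(2+\alpha)}T^{2/(2+\alpha)}$, so that $T(\lambda/\nu)^{\alpha/2}=\nu$. If $\nu>T$, the theorem is trivial. Otherwise $T/\gamma\le\nu$, and only the last sum in (3) remains.

Put $q=\alpha/(2\alpha-2)>1$ and $\eta_k=(\nu/k)^q$. Then

$$\min(1,\xi_{a_t}^+)\le\min(1,\eta_{n_{a_t}})+\sum_a(\xi_a-\eta_{n_a})^+ .$$

Each arm is played at most once at each count. Summed over $t$, the first term is therefore at most $K\sum_k\min(1,\eta_k)\le K\nu q/(q-1)$. For the second term, the tail bound and (1) give

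$$\mathbb E_t(\xi_a-\eta_{n_a})^+\le\frac{c_2}{\alpha-1}\,s_a^\alpha\,\eta_{n_a}^{1-\alpha}\le\frac{3c_2}{\alpha-1}\Big(\frac\lambda\nu\Big)^{\alpha/2}=\frac{3c_2}{\alpha-1}\cdot\frac\nu T .$$

Hence $\sum_t\mathbb EW_t=O_\alpha(K\nu)$, which proves the first claim.

For $\alpha=2\beta$ and $\lambda=D/K$, both $K\nu$ and $\gamma D$ equal $D^{1-\beta}(KT)^\beta$. Also $\min(K,T)\le(KT)^\beta$. ∎

### B.2 Proof of Theorem 3

Here $Z\le1$, $\Pr(Z>0)=1/2$, and $\Pr(Z<-z)=1/(2+z)$ for $z\ge0$. Put $\gamma=\sqrt{T/D}$, so that $s_a\ge1/\gamma$. Let $\Delta_a=\hat\mu_g-\hat\mu_a$.

Arm $a$ is played if its noise is positive and the other noise is below $-\Delta_a$. Thus $\Pr_t(a_t=a)\ge1/(4+4\gamma\Delta_a)$.

If $\mu_*>\hat\mu_g$, then $u=\mu_*-\hat\mu_*>\Delta_*$, and so $\mathcal E_t\ge u^2/(4+4\gamma u)$. By (2), in all cases

$$\mu_*-\hat\mu_g\le1/\gamma+4\gamma\mathcal E_t .$$

Let $o$ be the arm other than $g$. We claim that $\Delta_o\Pr_t(a_t=o)\le8\,\mathbb E_ts_{a_t}$. This is immediate if $\Delta_o\le2s_o$. Otherwise, playing $o$ requires $\xi_g\le s_o-\Delta_o<-\Delta_o/2$, which has probability at most $2s_g/\Delta_o$. The claim then follows from $\Pr_t(a_t=g)\ge1/4$.

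With (2), the regret of the step is at most $2/\gamma+5\gamma\mathcal E_t+8\,\mathbb E_ts_{a_t}$. By (1), $\sum_ts_{a_t}\le4\sqrt{3DT}\le7\sqrt{DT}$. Summing gives $R(T)\le2+63\sqrt{DT}$. ∎

## Appendix C: Proof of Theorem 2

Lemmas 1–3 find counts at which arms 1 and 2 are unlikely to draw low indices together. Lemma 4 deduces that every other arm must explore through its own noise. Section C.5 shows that this exploration is costly.

### C.1 The instances

Fix the rule, and put $d=\lceil D\rceil$ and $A=\limsup_TR_D(T)/T^\beta$. We may assume $A<\infty$. Constants in $O(\cdot)$ may depend on the rule, $K$ and $D$.

An *ordinary context* is a vector $x\in[1/4,3/4]^K$. Arm $a$ pays $x_a\pm1/4$ with a fair sign, and the model predicts $x_a$.

A *trap* for arm $a$ is a labelled copy of an ordinary context in which arm $a$ surely pays $x_a+1/4$, while the model still predicts $x_a$. Each instance uses at most $d$ traps, and withdraws a trap once its arm has been played there. The error is thus at most $d/16\le D$. This model is just least squares with one unknown offset per trap, initialized at zero.

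Every squared residual equals $1/16$. The noise law of an arm therefore depends only on the arm and its count, and is the same in all these instances. Let $\xi_{a,k}$ denote independent variables with these laws.

We show an ordinary context during the first $K$ steps and count time from then on, so all counts start at 1. The regret over $T$ steps is at most $\bar R(T):=R_D(T+K)=O(T^\beta)$.

To *favor arm $i$ by $\eta$* is to show the ordinary context with $x_i=1/4+\eta$ and all other entries $1/4$. By default $\eta=\epsilon:=1/64$. A *mistake* is a play of a suboptimal arm, and $M$ is the number of mistakes within the stated horizon. We sometimes generate an arm's draws at a given count by reading from an i.i.d. sequence sampled in advance, called a *stack*.

### C.2 Arms 1 and 2 have a common center

**Lemma 1.** *There is $c\in\mathbb R$ such that $\sum_{k\le n}\Pr(|\xi_{i,k}-c|>\epsilon)=O(n^\beta)$ for $i=1,2$.*

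*Proof.* Fix $\eta\in(0,1/2]$, an integer $j$ with $|j|<n$, and $i\in\{1,2\}$. For $3n$ steps, favor by $\eta$:

- arm 1, if $n_1-n_2<j$;
- arm 2, if $n_1-n_2>j$;
- arm $i$, if $n_1-n_2=j$.

Let $\Lambda_j=\{z\in\{1,\dots,n\}^2:z_1-z_2=j\}$. Call $z$ *visited* if some step starts with $(n_1,n_2)=z$.

We claim that at most $M$ points of $\Lambda_j$ are unvisited. This is clear if $M\ge n$. Otherwise $n_1+n_2>2n$ at the end. Then for each $z\in\Lambda_j$ there is a step at which the coordinatewise inequality $(n_1,n_2)\le z$ ceases to hold. That step plays an arm $h\in\{1,2\}$ with $n_h=z_h$. If $z$ is unvisited, the other of the two arms is strictly below its coordinate of $z$. That arm was therefore favored, and the step is a mistake. Distinct points give distinct steps, because $z_h$ determines $z\in\Lambda_j$. This proves the claim.

A step starting at $z$ is a mistake with probability at least $b_i(z)=\Pr(\xi_{3-i,z_{3-i}}-\xi_{i,z_i}>\eta)$. Therefore

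$$\sum_{z\in\Lambda_j}b_i(z)\le\sum_{z\in\Lambda_j}\big[b_i(z)\Pr(z\text{ visited})+\Pr(z\text{ unvisited})\big]\le2\,\mathbb EM\le\frac{2\bar R(3n)}\eta .$$

Let $X_n$ and $Y_n$ be independent, with the laws of $\xi_{1,k}$ and $\xi_{2,k}$ averaged over $k\le n$. Summing over $i$ and $j$ gives, for a constant $B>0$,

$$\Pr(|X_n-Y_n|>\eta)\le Bn^{\beta-1}/\eta. \tag{4}$$

If $c_n$ is a median of $Y_n$, independence gives

$$\Pr(|X_n-c_n|>\eta)\le2Bn^{\beta-1}/\eta. \tag{5}$$

For $n\le n'\le2n$, the law of $X_n$ is at most twice the law of $X_{n'}$. Hence $\Pr(|X_n-c_{n'}|>\eta)\le4Bn^{\beta-1}/\eta$. Taking $\eta=7Bn^{\beta-1}$ here and in (5) shows that $|c_n-c_{n'}|\le14Bn^{\beta-1}$ for large $n$. Summing over dyadic scales, $c_n$ converges to some $c$.

By (5), $\Pr(|X_n-c|>\epsilon/2)=O(n^{\beta-1})$. By (4), also $\Pr(|Y_n-c|>\epsilon)=O(n^{\beta-1})$. ∎

Subtracting $c$ from the noise of every arm does not change the actions. From now on we take $c=0$.

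### C.3 Good counts for arms 1 and 2

Let $w$ be a large integer, and put $L=w^2$, $N=w^3$ and $\delta=1/200$. In all remaining instances a mistake costs at least $\epsilon$. Since $\beta<2/3$, for horizons up to $7N$ we have, uniformly over these instances,

$$\mathbb EM=O(N^\beta)=o(L),\qquad\Pr(M\ge L)=o(1). \tag{6}$$

Let $v_j=\Pr(|\xi_{2,j}|>\epsilon)$. Call a count $l$ *quiet* if $\sum_{j=l}^{l+w-1}v_j\le\delta^2$. By Lemma 1, the number of counts $l\le5N$ that are not quiet is $O(wN^\beta)=o(N)$.

**Lemma 2.** *Condition on a history at which $n_2=l$ is quiet. With probability at least $1-\delta^2$, until $n_2$ reaches $l+w$, no other arm is played with an index below $\hat\mu_2-\epsilon$.*

*Proof.* A violation can occur only at a step where all other indices are below $\hat\mu_2-\epsilon$. This condition does not involve the current draw of arm 2. At the first such step with $n_2=j$, arm 2 is played, and so leaves count $j$, unless $\xi_2<-\epsilon$. The exception has probability at most $v_j$. Sum over $j\in[l,l+w)$. ∎

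Let $G_k\in\{0,1,\dots,\infty\}$ be the number of initial entries below $-2\epsilon$ in a stack with the law of $\xi_{1,k}$, independently for each $k$. For a set $J$ of counts, put $G_J=\sum_{k\in J}G_k$.

**Lemma 3.** *For large $w$, some interval $J\subset[N,2N)$ of $L$ consecutive counts satisfies $\Pr(G_J>w/2)\le1/8$.*

*Proof.* Suppose not. Use horizon $4N$, and generate the draws of arm 1 from these stacks. First favor arm 1 until $n_1\ge N$. Then, for $i=1,\dots,\lfloor w/2\rfloor$, run a stage with two parts:

1. Favor arm 2 until its count is quiet.
2. Favor arm 1 until $n_1\ge N+2iL$.

Suppose $M<L$. There are fewer than $2N$ correct plays of arm 1 in this schedule. There are $o(N)$ correct plays of arm 2, since each leaves a different count that is not quiet. So all stages finish within the horizon. Moreover, the second part of stage $i$ starts with $n_1$ below the interval $J_i=[N+(2i-1)L,\,N+2iL)$, and passes through all of it.

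Suppose also that $G_{J_i}>w/2$, and that the event of Lemma 2 holds from the start of this second part. We show that the part contains at least $w/2$ mistakes. This is clear if arm 2 is played $w$ times in it. Otherwise arm 1 is never played in it with $\xi_1<-2\epsilon$, because its index would be below $\hat\mu_2-\epsilon$. Each of the $G_{J_i}$ initial low draws then produces a mistake.

The three suppositions hold together with probability at least $1/8-\delta^2-o(1)$. Summing over the stages gives $\mathbb EM=\Omega(w^2)$, which contradicts (6). ∎

### C.4 The other arms must explore by themselves

For $a\ge3$, let $p_{a,k}=\Pr(\xi_{a,k}>2\epsilon)$.

**Lemma 4.** *For large $w$ and every $a\ge3$,*

$$\sum_{k=N}^{2N-1}\frac1{p_{a,k}}\le\frac Nd\big(64\bar R(7N)+2d\big).$$

*Proof.* Fix $J$ from Lemma 3 and a quiet count $l\in[N,2N)$. Divide $[N,2N)$ into blocks of $L$ consecutive counts. Take a block $[k_0,k_0+L)$ and a subset $\mathcal S$ of it of size $d$. With horizon $7N$, run four phases.

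1. Favor arm $a$ until $n_a\ge k_0-L$.
2. Favor arm 1 until $n_1\ge\min J$.
3. Favor arm 2 until $n_2\ge l$.
4. Until $n_a\ge k_0+L$, set $x_1=1/4+8\epsilon$, $x_2=1/4+4\epsilon$, and $x_h=1/4$ for $h\notin\{1,2,a\}$. If $n_a\notin\mathcal S$, show the ordinary context with $x_a=1/4+9\epsilon$. If $n_a\in\mathcal S$, show a trap for $a$ with $x_a=1/4$, labelled by $n_a$.

Arm $a$ is optimal throughout phase 4, and a mistake in a trap costs at least $1/8$.

If $M<L$, all phases finish within the horizon. Phase 4 then starts with $n_2=l$ and $n_a<k_0$, lasts fewer than $3L$ steps, and has $n_1\in J$ throughout.

Call a step of phase 4 *critical* if all indices other than that of arm 1 are below $\hat\mu_1-2\epsilon$. This condition does not involve the current draw of arm 1. We may therefore generate the draws of arm 1 at critical steps from separate stacks, and define $G_J$ from those stacks. Let $\mathcal G$ be the intersection of the following events:

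- $M<L$;
- the event of Lemma 2, from the time when $n_2$ reaches $l$;
- $G_J\le w/2$;
- fewer than $w/4$ of the first $3L$ steps of phase 4 have both $v_{n_2}\le\delta/w$ and $\xi_2>\epsilon$.

The number of steps counted in the last event has expectation at most $3\delta w$. Thus, for large $w$,

$$\Pr(\mathcal G^c)\le o(1)+\delta^2+\tfrac18+12\delta<\tfrac14 .$$

On $\mathcal G$, we count the plays of arm 2 in phase 4 at counts in $[l,l+w)$. They are of three kinds.

- A play with $\xi_2\le\epsilon$ occurs at a critical step. At a critical step, arm 1 is played unless $\xi_1<-2\epsilon$. So there are at most $G_J\le w/2$ such plays.
- At most $\delta w$ plays occur at counts $j$ with $v_j>\delta/w$, because $l$ is quiet.
- Fewer than $w/4$ plays remain, by the last event in $\mathcal G$.

The total is less than $w$, so $n_2<l+w$ throughout phase 4. By the event of Lemma 2, arm $a$ is never played in a trap with $\xi_a\le2\epsilon$, since its index would be at most $\hat\mu_2-2\epsilon$.

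For $k\in\mathcal S$, choose integers $t_k\ge0$ with $t_kp_{a,k}\le1/2$. Generate the draws of arm $a$ from stacks. Let $H_k$ be the event that the first $t_k$ entries of its stack at count $k$ are all at most $2\epsilon$. Then $\Pr(H_k)\ge1/2$, so $\Pr(H_k\cap\mathcal G)\ge1/4$. On $H_k\cap\mathcal G$, trap $k$ produces at least $t_k$ mistakes. Hence

$$\bar R(7N)\ge\frac1{32}\sum_{k\in\mathcal S}t_k .$$

This forces $p_{a,k}>0$ for all $k\in\mathcal S$. Taking $t_k=\lfloor1/(2p_{a,k})\rfloor$ gives $\sum_{k\in\mathcal S}1/p_{a,k}\le64\bar R(7N)+2d$. Average over the subsets $\mathcal S$ of each block, and sum over the blocks. ∎

### C.5 The cost of this exploration

Fix $A'>A$. Since $64\cdot7^\beta<250$, for large $w$ the bound in Lemma 4 is at most

$$\Gamma=250A'N^{1+\beta}/d .$$

Use horizon $T=\lceil16\Gamma\rceil$. Favor arms $3,\dots,K$ in turn, each until its count is at least $N$. Then favor arm 1 in a final phase that lasts until the horizon. At most $KN+M$ steps precede the final phase.

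Call a step of the final phase *high* if some index exceeds $\hat\mu_1+\epsilon$. A high step is of one of three kinds: it is a mistake; it directly follows a mistake; or it is the first step of this phase at the current count of arm 1, and $\xi_1>\epsilon$. By Lemma 1, the expected number of high steps is at most

$$2\,\mathbb EM+\sum_{k\le T}\Pr(\xi_{1,k}>\epsilon)=O(T^\beta).$$

Call a step of the final phase *calm* if its conditional probability of being high, given the past, is at most $1/2$. The expected number of steps that are not calm, including those before the final phase, is $O(KN+T^\beta)=o(T)$. With probability $1-o(1)$, at least $T/2$ steps are therefore calm.

Fix $a\ge3$. In the final phase, arm $a$ is played if $\xi_a>2\epsilon$ and all other indices are at most $\hat\mu_1+\epsilon$. At a calm step, independence gives this probability at least $p_{a,n_a}/2$. By Lemma 4, the expected number of calm steps with $n_a\in[N,2N)$ is at most $2\Gamma\le T/8$. By Markov's inequality, there are fewer than $T/2$ of them with probability at least $3/4$.

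For large $w$, it follows that $n_a$ reaches $2N$ with probability at least $1/2$. Every play of arm $a$ at a count of $N$ or more is a mistake. Summing over $a\ge3$,

$$\frac{KN}{384}\le\frac{\epsilon(K-2)N}{2}\le\bar R(T)\le A'T^\beta=(1+o(1))\,A'\Big(\frac{4000A'}{d}\Big)^{\beta}N ,$$

where the last equality uses $\beta(1+\beta)=1$. Letting $w\to\infty$ and then $A'\downarrow A$ gives $A^{1+\beta}\ge K(d/4000)^\beta/384$. Raising this to the power $\beta$,

$$A\ge\frac{K^\beta d^{1-\beta}}{384^{\beta}\,4000^{1-\beta}}\ge10^{-3}K^\beta D^{1-\beta}.\qquad∎$$

**Signed residuals.** Suppose that $D=1$ and that the rule also sees the signs of its residuals. Let each arm pay exactly $x_a$ in ordinary contexts, and end phase 4 of Lemma 4 when arm $a$ is played in its single trap. All residuals vanish before that play, so the noise laws again depend only on the counts, and the same proof applies.
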